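# Reusing a Public Seed: Locally Private Identity Testing on Adaptively Chosen Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under $\rho$-local differential privacy with $\rho\le1$, a shared random seed lowers the number of users needed to test identity of a $k$-ary distribution at distance $\varepsilon$ from order $k^{3/2}/(\varepsilon^2\rho^2)$ to order $k/(\varepsilon^2\rho^2)$. We ask how much of this saving survives when the seed, and with it the users' mechanisms, are fixed once and used for $T$ tests. Each test has new users, whose distribution may depend on earlier verdicts but not otherwise on the seed. The server may remember everything. We show that, up to logarithmic factors, the number of users needed per test for the worst reference distribution is
$$\frac{k}{\varepsilon^2\rho^2}\min\{T^{1/6},\sqrt k\}.$$
The upper bound holds for all $\varepsilon$. The lower bound holds for $k,T$ above an absolute constant and $\varepsilon\le c/\sqrt{\log\min\{k,T\}}$, and it yields a lower bound for independence testing under the same restrictions.

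## I. Introduction

In locally differentially private (LDP) testing, players randomize their own samples, and a referee decides from the resulting messages whether a hypothesis holds. Acharya, Canonne, Freitag, Sun and Tyagi [1] gave sample-optimal LDP protocols for identity and independence testing. Together with the lower bounds of [2], their results show that a seed shared by the players saves a factor $\sqrt k$ for identity testing over $[k]$, and a factor $k$ for independence testing over $[k]\times[k]$.

They also point out that a privatization mechanism may be too costly to change once it has been deployed. This is in tension with the saving, which is proved for a distribution chosen independently of the seed. In a deployed system, people act on the verdict of one test and thereby change the population examined by the next. Later distributions then depend on the seed, even if nobody outside the system inspects it. This leads to the following question.

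> *How many players per test are needed if one public-coin mechanism must serve for $T$ tests, on distributions that react to the earlier verdicts?*

For identity testing we answer this up to logarithmic factors, when $\rho\le1$ and the distance parameter is moderately small.

### A. Results and techniques

Table I summarizes the results. Definitions are in Section II.

**Table I.** Players per test, in units of $1/(\varepsilon^2\rho^2)$, for $\rho\le1$ and error $1/3$ per test. The new lower bounds assume that $k,T$ exceed an absolute constant and that $\varepsilon\le c/\sqrt{\log\min\{k,T\}}$. For independence, $k$ is even.

| | This work: $T$ tests, one seed | One test, public coins [1], [2] | Private coins, any $T$ [1], [2] |
|---|---|---|---|
| Identity | $\tilde\Theta(k\min\{T^{1/6},\sqrt k\})$ | $\Theta(k)$ | $\Theta(k^{3/2})$ |
| Independence | $\tilde\Omega(k^2\min\{T^{1/6},k\})$ | $\Theta(k^2)$ | $\Theta(k^3)$ |

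In this range, every identity tester with the optimal single-test sample size can be defeated in a constant number of rounds. After $O(k^3\log^2k)$ rounds, the seed saves at most a constant factor.

Two baselines help to place the exponent. The generic method for adaptive inputs runs $\tilde O(\sqrt T)$ independent copies of an algorithm [7], which costs a factor $T^{1/2}$. A chi-square test on an $r$-row sketch costs a factor $\sqrt r$, and such a sketch withstands about $r^2$ adaptive queries [7], [9], which suggests $T^{1/4}$.

Our protocol (Theorem 1) does better by using the referee's memory. It has a small sketch with $r\approx T^{1/3}$ rows and a large sketch with $r^2$ rows. The small sketch remains reliable in every direction that has not been probed about $r^2$ times, and only about $T/r^2\approx r$ orthogonal directions can be probed so often. The large sketch is too noisy to run the test by itself. Over many rounds, however, it identifies these few directions, and the referee then checks them separately.

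The lower bound (Theorem 2) applies to arbitrary mechanisms and referees. Put $\nu=n\varepsilon^2\rho^2/k$, where $n$ is the number of players per test. In a perturbation space of dimension $m\approx\nu^2$, some covariance matrix produces alternatives that the referee cannot detect. We show that the verdicts of any correct referee supply noisy gradients pointing toward this matrix. Mirror descent turns them into a contradiction after about $m^3\approx\nu^6$ rounds.

We leave open the logarithmic factors, the lower bound for larger $\varepsilon$, and a matching protocol for independence at intermediate $T$. Unlike the one-bit protocols of [1], ours uses long messages.

### B. Related prior work

For a single test, the tradeoff between seed length and sample size is known [3], and sequential interaction does not improve the public-coin rate for identity testing [4], [5]. In those interactive models the mechanisms adapt and the distribution is fixed. Here the roles are reversed.

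The closest work concerns adaptive queries to linear sketches of the Euclidean norm. Hardt and Woodruff [6] gave an attack with polynomially many queries. Hassidim et al. [7] showed how to withstand a number of queries nearly quadratic in the sketch size. Ahmadian, Cohen and Stemmer [8] gave a nearly quadratic attack that either causes errors or defeats the optimal estimator. Cohen and Stemmer [9] showed that the quadratic limit holds against unrestricted responders.

These attacks exploit a bound on the number of rows. An LDP mechanism can have full rank, and is limited instead by noise. Our protocol is consistent with the quadratic limit, since its large sketch has more than $T^{2/3}$ rows.

Several of our ideas have precedents.

- Cohen, Singhal and Stemmer [10] pass the quadratic limit for cardinality sketches when each element occurs in few queries. Lemma 4 is a directional statement in that spirit. Our theorems place no such restriction on the inputs.
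- Defenses that learn from an attacker's queries appear in [11], [12].
- Our attack combines Gaussian queries of varying scale [6], the correlation argument behind fingerprinting [14], and log-determinant mirror descent as in bandit PCA [13]. Its target is a smoothed version of the least informative subspace used in [2].
- Lemma 1 is an instance of the known passage from approximate to pure local privacy [15].

### C. Organization

Section II defines the model. Section III gives the protocol, and Section IV gives the lower bounds. Three lemmas used in Section III are proved in the Appendix.

## II. The setup: local privacy and reusable protocols

### A. Notation

Logarithms are natural. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the semidefinite order. The standard basis vectors are $e_x$, and $d_{\rm TV}(p,q)=\frac12\|p-q\|_1$. The letters $c,C$ denote positive absolute constants. Tildes hide powers of $\log(2kT/(\varepsilon\rho))$.

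### B. Protocols and inference tasks

A channel $W$ is *$\rho$-LDP* if $W(S\mid x)\le e^\rho W(S\mid x')$ for all inputs $x,x'$ and all measurable sets $S$. Throughout, $\rho\in(0,1]$.

**Definition.** A *$T$-round protocol with $n$ players* consists of a random seed $V$, $\rho$-LDP channels $W_1,\dots,W_n$ determined by $V$, and a referee. Round $t$ proceeds as follows.

1. An *environment* chooses a distribution $p_t$, using the previous verdicts and its own randomness, which is independent of $V$.
2. Then $n$ new players draw independent samples from $p_t$. Player $j$ sends its sample through $W_j$.
3. The referee announces *accept* or *reject*. It may use $V$, all messages so far, and its own randomness.

The channels are the same in every round, and privacy holds for every value of the seed. As in [1], the environment does not see the seed. If it did, conditioning on the seed would return us to the private-coin model.

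For *identity testing* with reference $q$, a round is an error if $p_t=q$ is rejected, or if a $p_t$ with $d_{\rm TV}(p_t,q)>\varepsilon$ is accepted. Other distributions may be submitted and may receive either verdict. *Uniformity testing* is the case of uniform $q$. For *independence testing* on $[k]\times[k]$, product distributions must be accepted, and those at distance more than $\varepsilon$ from all products must be rejected.

### C. A matrix martingale inequality

**Fact 1** (Tropp [16]). *Let $Y_s$ be adapted and $V_s$ predictable symmetric $D\times D$ matrices with $\log\mathbb E_{s-1}e^{Y_s}\preceq V_s$. Then $\operatorname{tr}\exp\sum_{s\le t}(Y_s-V_s)$ is a supermartingale. Hence, except with probability $De^{-L}$,*
$$\sum_{s\le t}Y_s\preceq\sum_{s\le t}V_s+LI\qquad\text{for all }t.$$

Fix $\lambda>0$. If the $\gamma_s$ are conditionally standard normal and the $A_s$ are predictable and symmetric, then $\mathbb E_{s-1}e^{\lambda\gamma_sA_s}=e^{\lambda^2A_s^2/2}$. So, except with probability $2De^{-L}$, all partial sums satisfy
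$$\pm\sum\gamma_sA_s\preceq\frac\lambda2\sum A_s^2+\frac L\lambda I.\tag{1}$$

Now let $g_s$ be conditionally standard Gaussian vectors, with predictable matrices $R_s$ and vectors $w_s$. Reveal $g_s$ one coordinate at a time and use $(X+X^\top)^2\preceq2XX^\top+2X^\top X$. With the same probability, all partial sums satisfy
$$\pm\sum(R_sg_sw_s^\top+w_sg_s^\top R_s^\top)\preceq\lambda\sum\big(\|w_s\|^2R_sR_s^\top+\|R_s\|_F^2w_sw_s^\top\big)+\frac L\lambda I.\tag{2}$$

## III. A reusable protocol for identity testing

Fix $\delta\in(0,1)$ and let $L=\lceil C\log(2kT/(\varepsilon\rho\delta))\rceil$. We take $C$ large, so that $L$ exceeds any absolute constant needed below. Set
$$r=\lceil L^6T^{1/3}\rceil,\quad d=r^2,\quad \Lambda=\frac{r^2}{L^3},\quad\sigma^2=\frac1{L^2\sqrt r},\quad B=700L,\quad\kappa^2=\frac{Bk}{\varepsilon^2}.$$

Each round consists of $L$ *trials*, and each trial uses its own group of $n_0=\lceil1536L\kappa^2/(\rho^2\sigma^2)\rceil$ players. The total number of trials is
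$$N=TL\le r^3/L^{17}.$$
Put $\tau^2=n_0\sigma^2/\kappa^2$, so that $\tau^2\ge1536L/\rho^2$.

We call a quantity *negligible* if it is at most $(kTL/(\varepsilon\rho))^{O(1)}e^{-L/2}$. For large $C$, such a quantity is below $\delta$.

### A. The mechanism

The seed consists of matrices $G\in\mathbb R^{d\times k}$ and $H\in\mathbb R^{r\times k}$ with independent standard normal entries. The large sketch is $Q=G/\sqrt d$ and the small sketch is $P=H/\sqrt r$. The seed is *regular* if all columns of $P$ and $Q$ have norm at most $2$. This fails with negligible probability, and in that case the players send a constant message.

For a regular seed and an input $x$, define
$$\mu_x=\tau^{-1}(Qe_x,Qe_x,Pe_x),\qquad \ell_x(y)=\exp\big(\langle\mu_x,y\rangle-\|\mu_x\|^2/2\big).$$
Let $\bar\ell_x$ be $\ell_x$ clipped to $[e^{-\rho/4},e^{\rho/4}]$. The player sends a vector whose density with respect to $\mathcal N(0,I)$ is proportional to $\bar\ell_x$.

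**Lemma 1.** *This channel is $\rho$-LDP. For a regular seed, its output on input $x$ is within total variation distance $2e^{-L}$ of $\mathcal N(\mu_x,I)$.*

*Proof.* Both $\bar\ell_x$ and its normalizing constant lie in $[e^{-\rho/4},e^{\rho/4}]$, which gives privacy. The distance is at most
$$\mathbb E_{\mathcal N(0,I)}|\ell_x-\bar\ell_x|\le\Pr_{\mathcal N(\mu_x,I)}[\log\ell_x>\rho/4]+\Pr_{\mathcal N(0,I)}[\log\ell_x<-\rho/4].$$
Under these two laws, $\log\ell_x$ is normal with mean $\pm\|\mu_x\|^2/2$ and variance $\|\mu_x\|^2\le12/\tau^2\le\rho^2/(128L)$. Each event needs a deviation of at least $\rho/8$, and so has probability at most $e^{-L}$. ∎

### B. The test

In a trial with average message $\bar Y$, the referee computes
$$(z,z',y)=\kappa\tau\bar Y-\kappa(Qq,Qq,Pq).$$
Let $\hat p$ be the empirical distribution of the trial's samples, and put $\theta=\kappa(\hat p-q)$. If the messages were exactly Gaussian, then given the seed and the samples we would have
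$$(z,z',y)\sim\mathcal N\big((Q\theta,Q\theta,P\theta),\sigma^2I\big).\tag{3}$$
The vector $z$ updates the referee's memory, $z'$ checks the remembered directions, and $y$ covers the remaining directions.

> **Algorithm 1: Identity testing with a reused seed**
>
> Let $\omega=1/(1-2\sigma^2)$ and $\Gamma(y)=\omega^{r/2}e^{-\omega\|y\|^2}$. Initialize a $d\times d$ matrix $\hat\Sigma=0$, which is kept across rounds. Process the trials of each round in order.
>
> 1. Let $\Pi$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalue above $\Lambda/400$.
> 2. If $\|\Pi z'\|^2>\sigma^2\operatorname{rank}\Pi+1$, set $b=0$.
> 3. Otherwise, set $b=1$ with probability $\min\{1,\Gamma(y)/2\}$, and set $b=0$ with the remaining probability.
> 4. If $b=1$, add $zz^\top-\sigma^2I$ to $\hat\Sigma$.
>
> Accept if and only if some trial of the round has $b=1$.

**Theorem 1.** *For all $k,T\ge1$, $\rho\in(0,1]$, $\varepsilon,\delta\in(0,1)$ and every reference $q$ on $[k]$, this $\rho$-LDP protocol uses*
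$$n=O\left(\frac{k\,T^{1/6}}{\varepsilon^2\rho^2}\log^8\frac{2kT}{\varepsilon\rho\delta}\right)$$
*players per round. Against every environment, with probability at least $1-\delta$ it makes no error in any of the $T$ rounds.*

For $T>k^3$ one can instead use a private-coin protocol of [1] with error $\delta/T$. It has no seed, and it needs $O(k^{3/2}\log(2T/\delta)/(\varepsilon^2\rho^2))$ players.

*Proof.* The bound on $n=Ln_0$ follows from the parameters. To analyze the errors, we simplify the experiment twice.

*The Gaussian experiment.* By Lemma 1, we may assume (3) in all trials at negligible cost in total variation. Put $a=2\omega\sigma^2$, so that $1+a=\omega$. Gaussian integration gives
$$\mathbb E\,\Gamma(y)=e^{-\|P\theta\|^2},\qquad\mathbb E\,\Gamma(y)^L\le\frac{(1+a)^{Lr/2}}{(1+La)^{r/2}}\le e^{rL^2a^2/4}\le2.$$
Hence $\mathbb E(\Gamma(y)/2-1)_+\le2^{1-L}$. The vector $y$ is used only in Step 3. At negligible further cost, we may therefore discard $y$ and let Step 3 output $1$ with probability exactly
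$$\pi=\tfrac12e^{-\|P\theta\|^2}.\tag{4}$$

*The guarded experiment.* Call a trial *large* if $\|\theta\|^2>B$, and *small* otherwise. In the guarded experiment, a large trial gets $b=0$ without generating $z$ or $z'$. Small trials are unchanged.

The two experiments can be coupled to agree until the Gaussian one outputs $b=1$ on a large trial. From now on we work in the guarded experiment and number the trials $t=1,\dots,N$. For a large trial, let $\beta_t$ be the conditional probability, given the seed, the past and $\theta_t$, that the unguarded rule would output $1$. For a small trial put $\beta_t=0$. The coupling fails with probability at most $\sum_t\mathbb E\beta_t$.

Let $\mathcal F_t$ be the record consisting of the environment's randomness, the samples through trial $t$, and all $b_s,z_s,z'_s$ generated in trials $s<t$. It excludes the seed. Define
$$\Sigma_t=\sum_{s<t}b_s\theta_s\theta_s^\top,$$
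and let $\Pi_t$ be the projection used in trial $t$. The following lemmas, proved in the Appendix, hold for each $t\le N$.

**Lemma 2** (The large sketch stays accurate). *If $x$ is $\mathcal F_t$-measurable, then $\frac12\|x\|\le\|Qx\|\le2\|x\|$ except with negligible probability.*

**Lemma 3** (The referee learns heavily probed directions). *Except with negligible probability,*
$$\operatorname{rank}\Pi_t\le r\qquad\text{and}\qquad\|(I-\Pi_t)Q\Sigma_t^{1/2}\|^2\le\Lambda/100.$$

**Lemma 4** (The small sketch covers lightly probed directions). *Let $v$ be an $\mathcal F_t$-measurable unit vector. Let $\mathcal E\in\mathcal F_t$ be an event on which $v^\top\Sigma_tv\le\Lambda$ and $\langle v,\theta_t\rangle^2\ge7L$. Then $\mathbb E[\mathbf 1_{\mathcal E}\,e^{-\|P\theta_t\|^2}]$ is negligible.*

We also need the accuracy of Step 2. Suppose that $\operatorname{rank}\Pi\le r$, and write $\bar z=\Pi Q\theta$. Normal and chi-square tail bounds give, except with probability $4e^{-L}$,
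$$\big|\|\Pi z'\|^2-\sigma^2\operatorname{rank}\Pi-\|\bar z\|^2\big|\le2\sigma\|\bar z\|\sqrt{2L}+\sigma^2(2\sqrt{rL}+2L)\le\tfrac12\|\bar z\|^2+\tfrac14.\tag{5}$$
On this event, Step 2 stops the trial if $\|\bar z\|^2\ge3$, and lets it through if $\|\bar z\|^2\le1/2$.

*The guard is rarely needed.* Consider a large trial. Write $\theta_t=\theta'+\theta''$, where $\theta'$ is the projection of $\theta_t$ onto the eigenvectors of $\Sigma_t$ with eigenvalue above $\Lambda$. Both parts are $\mathcal F_t$-measurable.

If $\|\theta''\|\ge\|\theta_t\|/10$, take $v=\theta''/\|\theta''\|$. Then $v^\top\Sigma_tv\le\Lambda$ and $\langle v,\theta_t\rangle^2\ge B/100=7L$. By (4) and Lemma 4, this case contributes negligibly to $\mathbb E\beta_t$.

Otherwise $\|\theta'\|\ge0.99\|\theta_t\|$. We have $\theta'=\Sigma_t^{1/2}u$ for some $u$ with $\|u\|\le\|\theta'\|/\sqrt\Lambda$. By Lemmas 2 and 3, outside a negligible event,
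$$\begin{aligned}\|\Pi_tQ\theta_t\|&\ge\|Q\theta'\|-\|(I-\Pi_t)Q\theta'\|-\|Q\theta''\|\\&\ge0.4\|\theta'\|-2\|\theta''\|\ge0.19\|\theta_t\|>\sqrt3.\end{aligned}$$
By (5), this case also contributes negligibly. Thus $\sum_t\mathbb E\beta_t$ is negligible.

*The guarded experiment is correct.* Suppose that the distribution $p$ of a round has $d_{\rm TV}(p,q)>\varepsilon$. By Cauchy–Schwarz, $\kappa\|p-q\|>2\sqrt B$. Since $\mathbb E\|\hat p-p\|\le n_0^{-1/2}$, McDiarmid's inequality gives
$$\kappa\|\hat p-p\|\le2\kappa\sqrt{L/n_0}\le1$$
except with probability $e^{-L}$. Outside a negligible event, every trial of the round is therefore large, and the referee rejects.

Now suppose that $p=q$. Condition on a regular seed and on a past with $\operatorname{rank}\Pi_t\le r$. The samples are new, so
$$\mathbb E\big[\|\theta_t\|^2+\|Q\theta_t\|^2+\|P\theta_t\|^2\big]\le9\kappa^2/n_0\le10^{-3}.$$
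With probability at least $0.9$, all three terms are at most $0.01$. By (4) and (5), $b_t=1$ with conditional probability at least $0.4$. The probability that the round has $p=q$ and is rejected is thus at most $0.6^L$ plus a negligible quantity. A union bound over the rounds completes the proof. ∎

## IV. Lower bounds

The lower bound needs only a weak guarantee: each individual round is correct with probability $2/3$.

**Theorem 2.** *There are absolute constants $c,C>0$ for which the following holds. Let $k,T\ge C$, $\rho\in(0,1]$ and $0<\varepsilon\le c/\sqrt{\log\min\{k,T\}}$. Suppose that a $T$-round $\rho$-LDP protocol for uniformity testing on $[k]$ errs with probability at most $1/3$ in each round, against every environment. Then*
$$n\ge c\,\frac{k}{\varepsilon^2\rho^2}\min\left\{\Big(\frac T{\log^2T}\Big)^{1/6},\ \sqrt k\right\}.$$

*Proof.* Let $q$ be uniform, and put
$$m=\Big\lfloor\min\big\{k/2,\ (T/(6\log^2T))^{1/3}\big\}\Big\rfloor.$$
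By the choice of $C$, we may take $m$ to exceed any absolute constant. We assume that
$$512\,n\varepsilon^2\rho^2/k\le\sqrt m/1000\tag{6}$$
and derive a contradiction.

*The perturbations.* From the pairs $\{1,2\},\{3,4\},\dots$, form $m$ disjoint blocks, each with $b=\lfloor k/(2m)\rfloor\ge k/(4m)$ pairs. The environment gives each pair an independent uniform sign, once and for all. Let $f_i$ be the sum of the signed vectors $\pm(e_x-e_{x'})$ over the pairs $\{x,x'\}$ of block $i$. For $\theta\in\mathbb R^m$ with $\|\theta\|_\infty\le1/(16\varepsilon)$, define the distribution
$$p_\theta=q+\frac{16\varepsilon}k\sum_i\theta_if_i.$$
It satisfies $d_{\rm TV}(p_\theta,q)\ge4\varepsilon\|\theta\|_1/m$.

Let $W_jq$ be the law of message $j$ under $q$. The densities of $W_j(\cdot\mid x)$ with respect to $W_jq$ are at least $e^{-1}$, and any two of them differ by at most $e^\rho-1\le2\rho$. Under $p_\theta$, message $j$ therefore has a density of the form $1+\langle h_j(y),\theta\rangle\ge e^{-1}$. Define
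$$A=\sum_{j=1}^n\mathbb E_{W_jq}[h_jh_j^\top].$$
This matrix depends on the seed and the signs, but not on the round. Averaging over the signs and using (6), we get
$$\mathbb E\operatorname{tr}A\le nmb\,(16\varepsilon/k)^2(2\rho)^2\le\sqrt m/1000.\tag{7}$$

*Curvature of the rejection probability.* Fix the seed, the signs and the entire history before some round. Let $F(\theta)$ be the probability of rejecting $p_\theta$ in that round, and let $a$ be the indicator of rejection.

Under $p_\theta$, the scores $s_j=h_j(Y_j)/(1+\langle h_j(Y_j),\theta\rangle)$ are independent and centered. Their covariances $J_j$ satisfy $\sum_jJ_j\preceq eA$. Each message density is affine in $\theta$, so
$$\nabla F=\mathbb E_\theta\Big[a\sum_js_j\Big],\qquad\nabla^2F=\mathbb E_\theta\Big[a\sum_{i\ne j}s_is_j^\top\Big].$$
For $S\succeq0$,
$$\mathbb E_\theta\Big(\sum_{i\ne j}s_i^\top Ss_j\Big)^2=2\sum_{i\ne j}\operatorname{tr}(SJ_iSJ_j)\le2e^2\|S^{1/2}AS^{1/2}\|_F^2.$$
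By Cauchy–Schwarz,
$$\|\nabla F\|^2\le e\operatorname{tr}A,\qquad|\operatorname{tr}(S\nabla^2F)|\le4\|S^{1/2}AS^{1/2}\|_F.\tag{8}$$

To use Gaussian perturbations, we clip them smoothly. Choose a smooth $\psi$ with $\psi(x)=x$ for $|x|\le1/(32\varepsilon)$, and with $|\psi|\le1/(16\varepsilon)$, $|\psi'|\le1$ and $|\psi''|=O(1)$. Apply it coordinatewise, and put $\Phi=F\circ\psi$. For $0\preceq S\preceq I$, the chain rule and (8) give
$$|\operatorname{tr}(S\nabla^2\Phi)|\le C_1(m+\operatorname{tr}A)$$
everywhere, with $C_1$ absolute.

Let $\theta$ be a centered Gaussian vector with covariance at most $I$. By the assumption on $\varepsilon$, the probability that $\|\theta\|_\infty\ge1/(32\varepsilon)$ is at most $m^{-3}$. Hence
$$|\mathbb E\operatorname{tr}(S\nabla^2\Phi(\theta))|\le4\|S^{1/2}AS^{1/2}\|_F+C_1(m+\operatorname{tr}A)m^{-3}.\tag{9}$$
Define
$$\eta=\frac{6\operatorname{tr}A}{\sqrt m}+\frac{C_1(m+\operatorname{tr}A)}{m^3}.$$
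By (7), $\mathbb E\eta\le0.01$.

*An undetectable covariance.* Let
$$\mathcal K=\{K:0\prec K\preceq I,\ \operatorname{tr}K\ge m/2\},\qquad D(X\|Y)=\operatorname{tr}(Y^{-1}X)-\log\det(Y^{-1}X)-m.$$
The function $D$ is the Bregman divergence of $-\log\det$, and is nonnegative.

Put $\lambda=2\operatorname{tr}A/m$ and $K^*=(I+A/\lambda)^{-1}$, with $K^*=I$ if $A=0$. For $x\ge0$ we have $(1+x)^{-1}\ge1-x$, $\log(1+x)\le x$ and $(x/(1+x))^2\le x$. Applied to the eigenvalues of $A/\lambda$, these give
$$K^*\in\mathcal K,\qquad D(K^*\|I)\le m/2,\qquad\|K^{*1/2}AK^{*1/2}\|_F\le\sqrt{2/m}\,\operatorname{tr}A.\tag{10}$$
The right side of (9) is thus at most $\eta$ for $S=K^*$. It is at most $\sqrt m\,\eta$ for every $0\preceq S\preceq I$.

*The environment.* The environment knows neither $A$ nor $K^*$. Put $s_0=m^{-1/2}$, $\ell=\log(1/s_0)$ and $\gamma=1/(20\ell m^2)$. Starting from $K_1=I$, it does the following in round $t$.

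1. Draw $g\sim\mathcal N(0,I_m)$. Independently draw $s\in[s_0,1]$ with density $1/(\ell s)$.
2. Put $\theta=\sqrt s\,K_t^{1/2}g$, submit $p_{\psi(\theta)}$, and observe the rejection indicator $a_t$.
3. With $Z_t=a_t(gg^\top-I)$, set
$$\tilde K_t=K_t^{1/2}(I+\gamma Z_t)^{-1}K_t^{1/2},\qquad K_{t+1}=\arg\min_{K\in\mathcal K}D(K\|\tilde K_t).$$

Since $Z_t\succeq-I$ and $\gamma\le1/2$, the matrix $\tilde K_t$ is positive definite. The minimum is attained because $D(K\|\tilde K_t)$ diverges as $K$ becomes singular.

Write $D_t=D(K^*\|K_t)$. The Pythagorean inequality for Bregman projections gives $D_{t+1}\le D(K^*\|\tilde K_t)$. Using $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, we obtain
$$D_{t+1}-D_t\le\gamma\operatorname{tr}\big(K_t^{-1/2}K^*K_t^{-1/2}Z_t\big)-\gamma\operatorname{tr}Z_t+\gamma^2\|Z_t\|_F^2.\tag{11}$$

*Correct verdicts force progress.* Condition again on the seed, the signs and the history before round $t$. Put $u_t(s)=\mathbb E_g\Phi(\sqrt s\,K_t^{1/2}g)$. Gaussian integration by parts gives
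$$u_t'(s)=\tfrac12\mathbb E_g\operatorname{tr}(K_t\nabla^2\Phi(\theta)),\qquad\mathbb E[Z_t\mid s]=s\,K_t^{1/2}\,\mathbb E_g[\nabla^2\Phi(\theta)]\,K_t^{1/2}.$$
We bound the conditional means of the three terms in (11).

- By (9) with $S=K^*$, the first trace has mean at most $\eta\,\mathbb Es\le\eta/\ell$.
- The second trace has mean $\mathbb E[2su_t'(s)]=\frac2\ell(u_t(1)-u_t(s_0))$. By (9), $u_t(s_0)\le u_t(0)+\eta/2$.
- Finally, $\mathbb E\|Z_t\|_F^2\le m^2+m\le2m^2$.

Removing the conditioning, we get
$$\mathbb ED_{t+1}\le\mathbb ED_t+\frac\gamma\ell\Big(2\,\mathbb E\eta-2\,\mathbb E[u_t(1)-u_t(0)]+\frac1{10}\Big).\tag{12}$$

Consider the environment that follows ours before round $t$ and then submits $q$. The protocol's guarantee gives $\mathbb Eu_t(0)\le1/3$.

Next consider the environment that instead uses $s=1$ in round $t$. Given $K_t$, the variable $\|K_t^{1/2}g\|_1$ has mean at least $\sqrt{2/\pi}\operatorname{tr}K_t\ge0.39m$. Its variance is at most $m$, by the Gaussian Poincaré inequality. So, except with probability $52/m+m^{-3}$, it exceeds $m/4$ and no coordinate is clipped. In that case the submitted distribution is at distance more than $\varepsilon$ from $q$. Hence
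$$\mathbb Eu_t(1)\ge2/3-52/m-m^{-3}.$$

For large $m$, these bounds give $\mathbb E[u_t(1)-u_t(0)]\ge0.32$. By (12), $\mathbb ED_t$ falls by at least $\gamma/(2\ell)=1/(40\ell^2m^2)$ in every round. It starts at no more than $m/2$ and stays nonnegative. Therefore
$$T\le20\ell^2m^3=5m^3\log^2m,$$
which contradicts the choice of $m$. So (6) is false, and the theorem follows. ∎

A checkerboard reduction, as in [1], carries the bound to independence testing.

**Corollary.** *Let $k$ be even, and let $k,T,\rho,\varepsilon$ satisfy the restrictions of Theorem 2, with adjusted absolute constants. Suppose that a $T$-round $\rho$-LDP protocol for independence testing on $[k]\times[k]$ errs with probability at most $1/3$ in each round, against every environment. Then*
$$n\ge c\,\frac{k^2}{\varepsilon^2\rho^2}\min\left\{\Big(\frac T{\log^2T}\Big)^{1/6},\ k\right\}.$$

*Proof.* Tile $[k]\times[k]$ with $2\times2$ squares, and let $k'=k^2/2$. Map the symbol $2i-1\in[k']$ to a random diagonal cell of square $i$, and map $2i$ to a random off-diagonal cell of that square. This map sends the uniform distribution to the uniform distribution and preserves total variation distance. Composing it with a $\rho$-LDP channel gives a $\rho$-LDP channel.

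The proof of Theorem 2 on $[k']$ uses only distributions with $p(2i-1)+p(2i)=2/k'$. Their images have uniform marginals. By the triangle inequality, a distribution within $\varepsilon$ of some product is within $3\varepsilon$ of the product of its own marginals. The independence protocol thus tests uniformity at distance $3\varepsilon$ on all the distributions used in that proof, and the bound follows. ∎

## Appendix

All three proofs concern the guarded experiment of Section III. The likelihood of the record $\mathcal F_t$ depends on $G$ only through the Gaussian observations $z_s,z'_s$. It depends on $H$ only through the Bernoulli draws (4).

### Proof of Lemma 2

After division by $\sigma$, the observations $z_s,z'_s$ form a sequence $Gu_j+\xi_j$ of length at most $2N$. Here $\xi_j$ is standard Gaussian, and $u_j=\theta_s/(\sigma\sqrt d)$ is predictable. Only small trials contribute, so
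$$\sum_j\|u_j\|^2\le\frac{2NB}{\sigma^2d}\le h,\qquad\text{where }h=d/L^3\ge1.$$

After $j$ observations, the rows of $G$ are conditionally independent Gaussian vectors, with mean matrix $M_j$ and common covariance $C_j$. We have $M_0=0$ and $C_0=I$. Gaussian conditioning gives
$$M_j=M_{j-1}+g_jw_j^\top,\qquad C_j=C_{j-1}-w_jw_j^\top,\qquad w_j=\frac{C_{j-1}u_j}{\sqrt{1+u_j^\top C_{j-1}u_j}},$$
where $g_j\sim\mathcal N(0,I_d)$ given the preceding record. In particular, $\sum w_jw_j^\top\preceq I$ and $\sum\|w_j\|^2\le h$.

Apply (1) to the dilation $\left(\begin{smallmatrix}0&M_j\\M_j^\top&0\end{smallmatrix}\right)$, whose squared coefficients sum to at most $dI$. Apply it also to the dilation of each row, for which the sum is at most $hI$. Outside a negligible event, for all $j$,
$$\|M_j\|^2\le2Ld,\qquad\|M_j\|_F^2\le2Ldh.$$

Now expand
$$M_j^\top M_j-d(I-C_j)=\sum_{i\le j}\big(M_{i-1}^\top g_iw_i^\top+w_ig_i^\top M_{i-1}\big)+\sum_{i\le j}(\|g_i\|^2-d)w_iw_i^\top.$$
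Outside a negligible event, (2) with $\lambda=1/(2\sqrt{dh})$ bounds the norm of the first sum by $4L\sqrt{dh}=4d/\sqrt L$. Chi-square tails bound the norm of the second by $4\sqrt{dL}$. Together these are at most $d/4$.

On this event, for an $\mathcal F_t$-measurable unit vector $x$,
$$\mathbb E[\|Gx\|^2\mid\mathcal F_t]=\|M_jx\|^2+d\,x^\top C_jx\in[3d/4,5d/4],$$
where $j$ counts the observations in $\mathcal F_t$. Given $\mathcal F_t$, the vector $Gx$ is Gaussian with covariance at most $I$. Gaussian concentration gives $\sqrt d/2\le\|Gx\|\le2\sqrt d$ except with probability $2e^{-cd}$. ∎

### Proof of Lemma 3

Put $\tilde\Sigma=Q\Sigma_tQ^\top$. By Lemma 2, we may assume that $\operatorname{tr}\tilde\Sigma\le4NB$.

Write $z_s=w_s+\sigma\xi_s$ with $w_s=Q\theta_s$. Use a filtration that contains the seed and reveals $\xi_s$ after $b_s$. At trial $t$,
$$\hat\Sigma-\tilde\Sigma=\sigma\sum_{s<t}b_s(\xi_sw_s^\top+w_s\xi_s^\top)+\sigma^2\sum_{s<t}b_s(\xi_s\xi_s^\top-I).$$
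Apply (2) with $R_s=\sigma b_sI$ and $\lambda=1/(2\sigma^2d)$. Outside a negligible event, the first term and its negative are both at most
$$\tfrac12\tilde\Sigma+(2NB/d+2\sigma^2dL)I.$$

The vectors $\xi_s$ with $b_s=1$ form an initial segment of an i.i.d. standard Gaussian sequence. For any fixed $j$, such a sequence satisfies $\|\sum_{i\le j}\xi_i\xi_i^\top-jI\|\le C(\sqrt{jd}+d)$ except with probability $2e^{-d}$ [17, Theorem 4.6.1]. Take a union bound over $j\le N$. Since
$$NB/d+\sigma^2dL+\sigma^2\sqrt{Nd}=O(r^2/L^4)=O(\Lambda/L),$$
we obtain
$$\tfrac12\tilde\Sigma-\frac\Lambda{800}I\preceq\hat\Sigma\preceq\tfrac32\tilde\Sigma+\frac\Lambda{800}I.$$

The left inequality and the definition of $\Pi_t$ give $(I-\Pi_t)\tilde\Sigma(I-\Pi_t)\preceq(3\Lambda/400)I$. This proves the norm bound. The right inequality gives
$$\frac\Lambda{400}\operatorname{rank}\Pi_t\le\operatorname{tr}(\Pi_t\hat\Sigma)\le6NB+\frac\Lambda{800}\operatorname{rank}\Pi_t.$$
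Hence $\operatorname{rank}\Pi_t\le4800NB/\Lambda\le r$. ∎

### Proof of Lemma 4

We first bound the Laplacian of the negative log-posterior of $Hv$. A Cramér–Rao argument then shows that this posterior cannot concentrate near a point.

*The Laplacian.* All sums below run over the trials $s<t$ that reached Step 3. Put
$$S_s=\|H\theta_s\|^2/r,\qquad\pi_s=\tfrac12e^{-S_s},\qquad o_s=\frac{\pi_s}{1-\pi_s}\le e^{-S_s}.$$
Given $\mathcal F_t$ and $H(I-vv^\top)$, the vector $w=Hv\in\mathbb R^r$ has density proportional to $e^{-U(w)}$, where
$$U(w)=\tfrac12\|w\|^2+\sum_s\big[b_sS_s-(1-b_s)\log(1-\pi_s)\big].$$
As functions of $w$, we have $\Delta S_s=2\langle v,\theta_s\rangle^2$ and $\|\nabla S_s\|^2=4S_s\langle v,\theta_s\rangle^2/r$. Therefore
$$\Delta U=r+2\sum_s\left[b_s-(1-b_s)o_s\Big(1-\frac{2S_s}{r(1-\pi_s)}\Big)\right]\langle v,\theta_s\rangle^2.\tag{13}$$
In particular, $\Delta U\le r+3NB$ always.

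For a sharper bound, put $\alpha=6LB/r$ and
$$X_s=(1-\alpha)b_s-(1-4L/r)(1-b_s)o_s.$$
Then $|X_s|\le1$. Given the seed and everything preceding the draw of $b_s$,
$$\mathbb EX_s=\pi_s(4L/r-\alpha),\qquad\mathbb EX_s^2\le2\pi_s.$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{uX_s}\le1$ for $0\le u\le LB/r$. As $\|\theta_s\|^2\le B$, it follows that $\mathbb E\exp(\frac LrX_s\theta_s\theta_s^\top)\preceq I$. By Fact 1, outside a negligible event $\mathcal B$,
$$\sum_sX_s\theta_s\theta_s^\top\preceq rI.$$

We have $1-\pi_s\ge1/2$ and $o_sS_s\le Lo_s+Le^{-L}$. So the bracket in (13) is at most $X_s+\alpha b_s+4Le^{-L}/r$. On $\mathcal E\setminus\mathcal B$, this gives
$$\Delta U\le r+2r+2\alpha\Lambda+1\le5r.\tag{14}$$

*Anticoncentration.* On $\mathcal E$, put $x=H\theta_t/\langle v,\theta_t\rangle$. Under the conditioning above, $x$ equals $w$ plus a constant vector. For $\lambda\in[0,1]$, define
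$$\varphi(\lambda)=\mathbb E[\mathbf 1_{\mathcal E}\,e^{-\lambda\|x\|^2}],\qquad U_\lambda=U+\lambda\|x\|^2.$$
The function $e^{-U_\lambda}$ has Gaussian tails, and the derivatives of $U_\lambda$ grow at most polynomially. Integration by parts in $w$ therefore gives
$$\int\langle x,\nabla U_\lambda\rangle e^{-U_\lambda}=r\int e^{-U_\lambda},\qquad\int\|\nabla U_\lambda\|^2e^{-U_\lambda}=\int(\Delta U+2\lambda r)e^{-U_\lambda}.$$

Integrate the inequality $2\langle x,\nabla U_\lambda\rangle\le7\|x\|^2+\frac17\|\nabla U_\lambda\|^2$ against $e^{-U_\lambda}/\int e^{-U}$. Then multiply by $\mathbf 1_{\mathcal E}$ and average over the conditioning. With $\zeta=3NB\Pr[\mathcal B]$, which is negligible, (14) yields
$$2r\varphi(\lambda)\le-7\varphi'(\lambda)+\tfrac17\big(7r\varphi(\lambda)+\zeta\big).$$
Thus $\varphi'\le-r\varphi/7+\zeta/49$. Since $\varphi(0)\le1$, we get $\varphi(\lambda)\le e^{-\lambda r/7}+\zeta$.

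On $\mathcal E$ we have $\|P\theta_t\|^2\ge(7L/r)\|x\|^2$, and $7L/r\le1$. Hence
$$\mathbb E[\mathbf 1_{\mathcal E}\,e^{-\|P\theta_t\|^2}]\le\varphi(7L/r)\le e^{-L}+\zeta.\qquad∎$$

## References

[1] J. Acharya, C. L. Canonne, C. Freitag, Z. Sun and H. Tyagi, "Inference under information constraints III: Local privacy constraints," arXiv:2101.07981, 2021.

[2] J. Acharya, C. L. Canonne and H. Tyagi, "Inference under information constraints I: Lower bounds from chi-square contraction," *IEEE Trans. Inf. Theory*, 2020.

[3] J. Acharya, C. L. Canonne, Y. Han, Z. Sun and H. Tyagi, "Domain compression and its application to randomness-optimal distributed goodness-of-fit," *COLT*, 2020.

[4] K. Amin, M. Joseph and J. Mao, "Pan-private uniformity testing," *COLT*, 2020.

[5] T. B. Berrett and C. Butucea, "Locally private non-asymptotic testing of discrete distributions is faster using interactive mechanisms," *NeurIPS*, 2020.

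[6] M. Hardt and D. P. Woodruff, "How robust are linear sketches to adaptive inputs?" *STOC*, 2013.

[7] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias and U. Stemmer, "Adversarially robust streaming algorithms via differential privacy," *NeurIPS*, 2020.

[8] S. Ahmadian, E. Cohen and U. Stemmer, "The cost of compression: Tight quadratic black-box attacks on sketches for $\ell_2$ norm estimation," arXiv:2507.16345, 2025.

[9] E. Cohen and U. Stemmer, "No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches," arXiv:2610.25008, 2026.

[10] E. Cohen, M. Singhal and U. Stemmer, "Breaking the quadratic barrier: Robust cardinality sketches for adaptive queries," arXiv:2502.05723, 2025.

[11] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu and S. Zhou, "Adversarial robustness on insertion-deletion streams," arXiv:2602.20854, 2026.

[12] S. Chen, N. Carlini and D. Wagner, "Stateful detection of black-box adversarial attacks," arXiv:1907.05587, 2019.

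[13] W. Kotłowski and G. Neu, "Bandit principal component analysis," *COLT*, 2019.

[14] T. Steinke and J. Ullman, "Interactive fingerprinting codes and the hardness of preventing false discovery," *COLT*, 2015.

[15] M. Bun, J. Nelson and U. Stemmer, "Heavy hitters and the structure of local privacy," *PODS*, 2018.

[16] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, 2011.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
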